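# Estimating Distribution Grid Topologies under Nonlinear Power Flow: A Conditional Rank Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deka, Backhaus and Chertkov learn a radial grid by testing conditional independence among four nodal voltages at a time. Their theorem needs a separable Jacobian determinant, and we show that its conclusion fails for exact AC power flow. We remove the separability hypothesis by replacing independence with a bound on the rank of the conditional density. Given the voltages at both ends of a line, two voltages on opposite sides of it have rank one in the linear models and rank at most three under exact AC flow. The constant three is optimal. For bounded loads we prove converses that recover the tree from four-node marginals, with no genericity assumption. The results hold for all smooth, nondegenerate local flow laws, including those with unknown voltage-dependent loads. A companion test on supports also permits dependent loads.

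## I. Introduction

A distribution feeder is normally run as a tree, selected by switches from a larger set of lines. Operators need to know this tree, but few lines are metered. Voltage meters at the buses are more common, which raises the question of whether voltages alone reveal the topology.

Deka, Backhaus and Chertkov [1] proposed a local answer. Their Theorem 1 states that $(ab)$ is a line between non-leaf nodes exactly when two other voltages are independent given $V_a$ and $V_b$. It assumes independent injections and a Jacobian determinant that splits into local factors, a condition verified there for linear approximations. Real feeders have losses, and their loads respond to voltage. This paper gives a four-node criterion that stays exact in that setting.

### A. Prior Work

The quartet test of [1] was extended to linearized three-phase grids in [2]. Signs of the inverse voltage covariance identify trees with a uniform $R/X$ ratio [3] and, with phasor data, all triangle-free grids [4]. The latter work also tolerates small injection correlations. To our knowledge, these and the other voltage-only guarantees surveyed in [5] rest on a linear relation between voltages and their random sources. Exact AC identification is available when currents are measured as well [6], [7].

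Spirtes [8] observed that the Jacobian can destroy conditional independence in nonlinear feedback systems. The general Markov property for such systems [9] gives no independence inside a strongly connected component, which here is the entire feeder.

We borrow several ideas. Rank conditions on quartets are used for latent trees [10]. Our support test is conditional variation independence [11], and product supports have been used to identify latent factors [12]. Our genericity argument interpolates between distributions as in [13]. The pruning loop in our algorithm is the iteration for Dung's grounded extension [14].

### B. Contribution

Our Theorem 1 improves the theorem of [1] in three ways.

1. **Separability is removed.** The result covers exact AC flow with unknown impedances and unknown voltage dependence of the loads.
2. **The converse is proved.** The argument in [1] infers dependence from the absence of graph separation, which can fail even in the DC model (Example 3). We prove the full converse for generic load densities. For *every* admissible density we prove enough of it to recover the tree.
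3. **Independence can be dropped.** With the support test, the loads may have any joint law with product support.

In exchange, we require bounded loads and nonsingular Jacobian blocks.

Section II describes the flow laws, and Section III analyzes the voltage density. Section IV contains the main theorem and the algorithm. Section V treats finite samples, Section VI gives exact examples, and Section VII concludes.

## II. Distribution Grid: Structure and Flow Laws

**Radial Structure:** The $N$ load nodes form a tree $\mathcal T$ with edge set $\mathcal E$. A substation at fixed voltage feeds one of them, the *head*. Deleting an edge leaves its two *sides*. Deleting a node $u$ leaves the *branches* at $u$, each *rooted* at a neighbor of $u$. As in [1], depth greater than three means that $\mathcal T$ contains a path with four edges.

**Flow Laws:** Node $v$ has a voltage $V_v\in\mathbb R^n$ and a random load parameter $\xi_v\in\mathbb R^n$. They satisfy
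$$F_v(V)=\xi_v, \tag{1}$$
where $F_v$ is $C^1$ and depends only on the voltages at $v$ and its neighbors. The observer does not know $F$. We write $M=\partial F/\partial V$, and $M_{UW}$ for the block indexed by node sets $U,W$.

The law has $s$ *symmetries* if there is an $n\times s$ matrix function $\Xi$ of rank $s$ such that
$$\sum_w M_{vw}(V)\,\Xi(V_w)=0\quad\text{for every }v\text{ other than the head.} \tag{2}$$
One may always take $s=0$. Define
$$r=\binom{2n-s}{n}.$$

**Linear Models:** The DC and linear coupled models of [1] involve only voltage differences. Hence $\Xi=I$, $s=n$ and $r=1$.

**Exact AC Model:** Here $V_v\in\mathbb C=\mathbb R^2$, the substation voltage is $1$, and
$$V_v\sum_{w\sim v}\overline{(V_v-V_w)/Z_{vw}}=\sigma_v(|V_v|,\xi_v).$$
The $Z_{vw}$ are line impedances, and the sum at the head includes the substation. The load model $\sigma_v$ is any $C^1$ family of diffeomorphisms $\xi_v\mapsto\sigma_v(|V_v|,\xi_v)$ of the plane. This covers constant-power loads, ZIP and exponential loads with random nominal powers, shunts, and smooth Volt/VAR control.

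Solving for $\xi_v$ gives (1). A common rotation of the phasors preserves every equation except that of the head. Thus (2) holds with $\Xi(V_w)=iV_w$, and $r=3$.

## III. Conditional Rank from Power Flows

**Assumption 1:** The $\xi_v$ are independent. Each has a density $g_v$ that is positive on a bounded open set $O_v$ and zero elsewhere.

Write $K_v=\overline{O_v}$, $O=\prod O_v$ and $K=\prod K_v$.

**Assumption 2:** There is a compact operating range $D=\prod D_v$, near which $F$ is $C^1$, with the following properties. For each $\xi\in K$, Eq. (1) has exactly one solution in $D$, and it is interior to $D$. At all these *feasible* states, every principal block $M_{UU}$ is nonsingular, $M_{vw}$ is nonsingular for adjacent $v,w$, and $\det M$ has the same sign.

For the AC model, a monotonicity condition in the spirit of [15] reduces Assumption 2 to solvability inside $D$. Let each $D_v$ be convex and avoid $0$, and let $Y$ be the reduced admittance matrix. Let $L_v$ bound the norm of the $V_v$-derivative of the load current $j_v=\overline{\sigma_v/V_v}$ on $D_v\times K_v$. Suppose that
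$$\operatorname{Re}(\omega Y)\succ\operatorname{diag}(L_v)\quad\text{for some }|\omega|=1.$$
Then the Jacobian of $V\mapsto\omega[Y(V-\mathbf 1)-j(V,\xi)]$ has positive definite symmetric part. So the map is injective on $D$, and the principal blocks of its Jacobian have positive determinants. At a solution this Jacobian equals $\omega(\partial_\xi j)M$, where $\partial_\xi j$ is block diagonal and invertible, with determinant of constant sign. The edge blocks are invertible because line admittances are nonzero.

By change of variables, the voltage density is
$$f(V)=|\det M(V)|\prod_v g_v(F_v(V))\,\mathbf 1_{D_v}(V_v). \tag{3}$$

**Quartets:** A quartet $(c,d\,|\,a,b)$ consists of two disjoint unordered pairs of nodes. Put $Q=\{a,b,c,d\}$, $z=(V_a,V_b)$, $x=V_c$ and $y=V_d$. The marginal density $f_Q(z,x,y)$ is positive exactly on an open set $\mathcal Z^\circ$. Its closure $\mathcal Z$ is the projection of the compact set of feasible states.

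The *conditional rank* $\rho(c,d\,|\,a,b)$ is the least $k$ such that, for almost every $z$,
$$f_Q(z,x,y)=\sum_{i=1}^k\alpha_i(x)\beta_i(y)\quad\text{a.e.},$$
with factors that may depend on $z$. If there is no such $k$, then $\rho=\infty$. Conditional independence is the case $\rho=1$.

Equivalently, $\rho\le k$ if and only if
$$\det[f_Q(z,x_i,y_j)]_{i,j=0}^{k}=0\quad\text{a.e.} \tag{4}$$
To pass from (4) to a factorization, fix $z$ and take the largest order at which minors are not a.e. zero. By Fubini's theorem, some nonzero minor of that order has almost all its bordered minors zero. Expanding these gives the factorization.

A quartet is *rectangular* if every slice $\{(x,y):(z,x,y)\in\mathcal Z\}$ is a Cartesian product.

Two positions of a quartet in the tree will matter:

- It is *separated* if $(ab)\in\mathcal E$ and $c,d$ lie on opposite sides of this edge.
- It is *anchored* at $u\in Q$ if each of $c,d$ equals or is adjacent to $u$, and every branch at $u$ that meets $Q$ has its root in $Q$.

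**Lemma 1.** *A separated quartet is rectangular and has $\rho\le r$.*

*Proof.* Let $A\ni a$ and $B\ni b$ be the sides, labeled so that the head and $c$ lie in $A$. Fix $z$. Then $F_A$ depends only on $V_{A\setminus a}$, and $F_B$ only on $V_{B\setminus b}$. The feasible states with this $z$ therefore form a product, which proves rectangularity.

On this product, the Schur complement formula gives
$$\det M=\det M_{AA}\,\det M_{BB}\,\det(I-G_AG_B), \tag{5}$$
where
$$G_A=-(M_{AA}^{-1})_{aa}M_{ab},\qquad G_B=-(M_{BB}^{-1})_{bb}M_{ba}.$$
The matrices $M_{AA},G_A$ depend only on $V_{A\setminus a}$, and $M_{BB},G_B$ only on $V_{B\setminus b}$.

Applying (2) on $B$ gives $G_B\Xi(V_a)=\Xi(V_b)$. Complete $\Xi(V_a)$ to an invertible matrix $T=[\Xi(V_a),C]$ depending only on $z$. Then
$$\det(I-G_AG_B)\det T=\det\left(\begin{bmatrix}I&-G_A\end{bmatrix}\begin{bmatrix}\Xi(V_a)&C\\ \Xi(V_b)&G_BC\end{bmatrix}\right).$$
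By the Cauchy–Binet formula, the right side is a linear functional, determined by $G_A$, of the exterior product of the $n$ columns of the last matrix. The first $s$ columns are fixed and independent. The exterior product thus lies in a fixed subspace of $\bigwedge^n\mathbb R^{2n}$ of dimension $\binom{2n-s}{n-s}=r$.

Expand in a basis of this subspace. Since $\det M$ has constant sign, (3) becomes
$$f=\Pi_A\Pi_B\sum_{i=1}^r\phi_i(V_{A\setminus a})\,\psi_i(V_{B\setminus b}),$$
where $\Pi_A,\Pi_B$ collect the factors $g_v\mathbf 1_{D_v}$ on each side. The $\phi_i,\psi_i$ are bounded by compactness.

Also $\Pi_A\Pi_B\le f/\min|\det M|$, the minimum being over feasible states. Hence, for almost every $z$, either this product vanishes a.e. or both factors are integrable. Integrating out the voltages outside $Q$ leaves a sum of $r$ products. ∎

The converses use the boundary of the support.

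**Lemma 2.** *Let a density of $(z,x,y)$ be positive exactly on an open set $\mathcal Z^\circ$ with closure $\mathcal Z$. Let $q^*$ be a boundary point of $\mathcal Z$. Suppose that every $q\in\mathcal Z$ near $q^*$ satisfies:*

*(a) $q$ lies on a local $C^1$ graph $y=h(z,x)$ contained in $\mathcal Z$, with $\partial h/\partial x$ invertible;*

*(b) $q$ is a limit of points of $\mathcal Z^\circ$ having the same $z$.*

*Then $\rho=\infty$, and some slice of $\mathcal Z$ is not a product.*

*Proof.* Choose open balls $\mathcal B_z,\mathcal B_x,\mathcal B_y$ around the coordinates of $q^*$ on whose product (a) and (b) hold. Shrink the first two until the graph through $q^*$ maps $\mathcal B_z\times\mathcal B_x$ into $\mathcal B_y$. Each section
$$S(z,x)=\{y\in\mathcal B_y:(z,x,y)\in\mathcal Z\}$$
is then nonempty and relatively closed.

Call $(z,x)$ *flat* if $S(z,x')=S(z,x)$ for all $x'$ near $x$. At a flat point, take $y\in S(z,x)$ and a graph $h$ through $(z,x,y)$. The values $h(z,x')$ cover a neighborhood of $y$ and belong to $S(z,x)$. The section is therefore open, and so equals $\mathcal B_y$.

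If flat points were dense in $\mathcal B_z\times\mathcal B_x$, the closed set $\mathcal Z$ would contain a neighborhood of $q^*$. So they are not dense. In particular the slices are not all products, since that would make every point flat.

Now suppose $\rho=k<\infty$. Fix any $z\in\mathcal B_z$ at which the density equals $\alpha(x)\cdot\beta(y)$ a.e., with $\alpha,\beta$ valued in $\mathbb R^k$. By (b), the essential support of this kernel agrees with the slice of $\mathcal Z$ inside $\mathcal B_x\times\mathcal B_y$.

For open $X$, let $H_\alpha(X)$ be the smallest subspace containing $\alpha(x)$ for almost every $x\in X$, and define $H_\beta$ likewise. The kernel vanishes a.e. on $X_1\times X_2$ exactly when $H_\alpha(X_1)\perp H_\beta(X_2)$.

Inside any nonempty open subset of $\mathcal B_x$, choose a ball $X$ minimizing $\dim H_\alpha(X)$. Every smaller ball in $X$ has the same subspace, so $S(z,x)$ is constant for $x\in X$. This holds for almost every $z$. Flat points are thus dense, a contradiction. ∎

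**Lemma 3.** *An anchored quartet is not rectangular and has $\rho=\infty$.*

*Proof.* Let $u$ be the anchor, with $d\ne u$ after relabeling. Let $U$ consist of $u$ and all branches at $u$ that miss $Q$. Put $U'=U\setminus u$, and let $W$ be the complement of $U$. By the anchoring condition, $F_U$ depends only on $(V_{U'},V_Q)$. Also $F_W$ depends only on $(V_W,V_u)$.

*A boundary point.* Fix $\xi_W^*\in O_W$. The set
$$E=\{V_u:\ V\text{ feasible},\ F_W(V)=\xi_W^*\}$$
is nonempty and compact. Choose such a state $V^*$ with $V_u^*\in\partial E$, and put $q^*=V_Q^*$.

Since $M_{WW}$ is nonsingular, every $V_u$ near $V_u^*$ admits a $V_W$ near $V_W^*$ with $F_W=\xi_W^*$. If $q^*$ were interior to $\mathcal Z$, the resulting $V_Q$ would belong to some feasible state. Joining that state's $V_{U'}$ to our $(V_u,V_W)$ would show that $V_u\in E$. This contradicts $V_u^*\in\partial E$. Hence $q^*$ is a boundary point of $\mathcal Z$.

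*The constraints on $W$ are inactive.* For $q$ near $q^*$, form $\widetilde V_W(q)$ from $V_W^*$ by replacing the entries indexed by $Q$ with those of $q$. By continuity, $\widetilde V_W(q)$ is interior to $D_W$ and $F_W(\widetilde V_W(q),q_u)\in O_W$.

Thus, near $q^*$, we have $q\in\mathcal Z$ exactly when some $V_{U'}\in D_{U'}$ satisfies $F_U(V_{U'},q)\in K_U$. Such a $V_{U'}$ is part of a feasible state, so it is interior to $D_{U'}$. If moreover $F_U(V_{U'},q)\in O_U$, then $q\in\mathcal Z^\circ$.

*Graphs.* At such a state, the Jacobian of $F_U$ in $(V_{U'},V_d)$ is block triangular, with nonsingular diagonal blocks $M_{U'U'}$ and $M_{ud}$. We can therefore solve $F_U=\xi_U$ locally for $V_{U'}$ and for $y=h(z,x,\xi_U)$.

The Jacobian in $(V_{U'},V_c)$ is nonsingular too. It equals $M_{UU}$ if $c=u$, and is triangular as before otherwise. Hence $\partial h/\partial x$ is invertible.

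Holding $\xi_U$ fixed gives condition (a) of Lemma 2. Approximating $\xi_U$ from $O_U$, with $(z,x)$ fixed, gives (b). ∎

## IV. Conditional Rank based Topology Learning

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $r=\binom{2n-s}{n}$, so that $r=3$ for exact AC flow.*

1. *If $(ab)$ is an edge with $c,d$ on opposite sides, then $\rho(c,d\,|\,a,b)\le r$.*
2. *Every anchored quartet has $\rho=\infty$.*
3. *Fix $F$ and the sets $O_v$. For an $L^1$-open and dense set of admissible densities $(g_v)$, a quartet has $\rho\le r$ if and only if it is separated.*
4. *Let $\mathcal T$ have depth greater than three. For every admissible $(g_v)$, Algorithm 1 recovers $\mathcal T$ from the list of quartets with $\rho\le r$. It also recovers $\mathcal T$ from the list of rectangular quartets, and in that case $\xi$ may have any joint law with support $K$.*

For $r=1$, the first and third statements give the conditional independence criterion of [1].

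*Proof of statements 1–3.* The first two are Lemmas 1 and 3. For the third, it suffices to fix one non-separated quartet and show that $\rho>r$ on an open dense set.

The condition $\rho\le r$ is closed under $L^1$ convergence of $f_Q$: pass to an a.e. convergent subsequence in (4). Since $f_Q$ depends continuously on $(g_v)$ in $L^1$, openness follows. We prove density in three steps.

*Step 1: reduction.* Work near a feasible state with loads in $O$. Given a node set $R$, freeze the loads outside $R$ and solve for the voltages outside $R$. The remaining loads become functions $\widetilde F_u(V_R)$, $u\in R$. The function $\widetilde F_u$ depends on $V_v$ only if the path from $u$ to $v$ contains no further node of $R$. We claim that $\partial\widetilde F_u/\partial V_v$ is then invertible.

A kernel vector extends to a perturbation $\delta$ that vanishes on $R\setminus v$ and satisfies $(M\delta)_w=0$ for $w=u$ and for all $w\notin R$. If $v=u$, nonsingularity of a principal block gives $\delta=0$.

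Otherwise, walk from $u$ to $v$, starting from $\delta_u=0$. Suppose $\delta_w=0$ at the current node $w\ne v$. Nonsingularity of principal blocks makes $\delta$ vanish on all branches at $w$ that miss $v$. The equation at $w$ then reads $M_{ww'}\delta_{w'}=0$, where $w'$ is the next node. So $\delta_{w'}=0$, and eventually $\delta_v=0$. This proves the claim.

*Step 2: one distribution with $\rho>r$.* There are two cases.

- At most one of $a,b$ lies on the path from $c$ to $d$. Take $R=Q$. Let $u$ be that node, or $u=c$ if there is none.
- Both lie on the path. They are not adjacent, so after relabeling the path visits $c,a,o,b,d$ in order, for some node $o$. Take $R=Q\cup\{o\}$ and $u=a$. Freeze $\xi_b$ too, and solve $\widetilde F_b=\xi_b$ for $V_o$ in terms of $(V_b,V_d)$.

In both cases four loads remain free. The full state is a $C^1$ function of $V_Q$ and $M$ is nonsingular, so these loads are local coordinates for $V_Q$. By Step 1, both $\partial\xi_u/\partial x$ and $\partial\xi_u/\partial y$ are invertible.

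Make the four loads independent and uniform on small balls. Take a point where only $\xi_u$ is on the boundary of its ball. Lemma 2 applies there: level sets of $\xi_u$ give (a), and varying $y$ gives (b). Hence $\rho=\infty$.

Now replace each frozen load by a uniform variable on a ball of radius $\varepsilon$. The density of $V_Q$ is $L^1$-continuous in the frozen values, by the inverse function theorem and Scheffé's lemma. It therefore converges in $L^1$ as $\varepsilon\to0$. By closedness of $\rho\le r$, small $\varepsilon$ yields densities $g'_v$, supported in $O_v$, with $\rho>r$.

*Step 3: interpolation.* Given admissible $(g_v)$, the densities $(1-t)g_v+tg'_v$ are admissible for $0\le t<1$. The minors (4) with $k=r$ are polynomials in $t$ of degree at most $N(r+1)$. They do not vanish a.e. at $t=1$, so they vanish a.e. for at most $N(r+1)$ values of $t$. Arbitrarily small $t$ thus gives $\rho>r$. ∎

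For statement 4, say that a quartet *passes* if it is on the input list. For a set $\mathcal X$ of node pairs, define
$$\Phi(\mathcal X)=\big\{\{c,d\}:\ \text{no quartet }(c,d\,|\,a,b)\text{ with }\{a,b\}\in\mathcal X\text{ passes}\big\}.$$
Let $\Gamma_{ab}$ be the graph on the nodes other than $a,b$ that joins $c$ and $d$ when $(c,d\,|\,a,b)$ does not pass.

**Algorithm 1: Topology Learning from Quartet Tests**

1. Let $\mathcal P_0$ be the set of all pairs. For $k=0,\dots,N$, put $\mathcal A_k=\Phi(\mathcal P_k)$ and $\mathcal P_{k+1}=\Phi(\mathcal A_k)$.
2. Declare $\{a,b\}\in\mathcal A_N$ an *inner edge* if $\Gamma_{ab}$ is disconnected. Its endpoints are *inner nodes*.
3. For each inner edge $(ab)$, assign the two components of $\Gamma_{ab}$ to $a$ and $b$, using the position of any third node in the tree of inner edges.
4. Attach each remaining node to the inner node that lies on its side of every inner edge.

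**Working (proof of statement 4):** We use only that separated quartets pass and anchored quartets do not. Lemmas 1 and 3 give this for both lists. Rectangularity depends only on $F$ and $K$, so the second list is the same for every load law with support $K$.

Two facts follow.

- **(S)** If $c,d$ are at distance at least three, then $(c,d\,|\,a,b)$ passes for every edge $(ab)$ in the interior of their path.
- **(A)** If $(cd)$ is an edge and $(c,d\,|\,a,b)$ passes, then $a,b$ lie on opposite sides of $(cd)$, and neither is adjacent to $c$ or $d$.

To see (A), note that the quartet is anchored at $c$ if both $a,b$ are on the side of $d$. It is also anchored at $c$ if $a$ is adjacent to $c$ and $b$ is on the side of $d$. The other cases are symmetric.

*Pruning.* Let $\mathcal E_2$ be the set of pairs at distance at most two. By (S), $\mathcal X\supseteq\mathcal E$ implies $\Phi(\mathcal X)\subseteq\mathcal E_2$. By (A), $\mathcal X\subseteq\mathcal E_2$ implies $\Phi(\mathcal X)\supseteq\mathcal E$. Hence $\mathcal A_k\subseteq\mathcal E_2$ for every $k$.

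Define the *height* of the side of $c$ in an edge $(cd)$ as the largest distance from $c$ within that side. We claim that $\mathcal A_k$ contains every edge having a side of height at most $k+1$. For $k=0$ this follows from (A).

For the inductive step, let the side of $c$ have height at most $k+2$, and suppose $(c,d\,|\,a,b)$ passes. By (A), we may assume that $a$ lies on this side, at distance at least two from $c$, and that $b$ lies on the other. Let $c'$ be the neighbor of $c$ toward $a$. The side of $c'$ in $(c'c)$ has height at most $k+1$, so $(c'c)\in\mathcal A_k$.

This edge is interior to the path from $a$ to $b$. By (S), $\{a,b\}\notin\mathcal P_{k+1}$. Thus $(cd)\in\mathcal A_{k+1}$, which proves the claim and gives
$$\mathcal E\subseteq\mathcal A_N\subseteq\mathcal E_2.$$

*Inner edges.* Let $\{a,b\}\in\mathcal E_2$. By (A), $\Gamma_{ab}$ contains every tree edge disjoint from $\{a,b\}$.

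Suppose $(ab)$ is an edge. Any two neighbors of $a$ other than $b$ are joined in $\Gamma_{ab}$, because their quartet is anchored at $a$. The same holds at $b$. No pair on opposite sides is joined. The components of $\Gamma_{ab}$ are therefore the nonempty parts of the two sides left after deleting $a,b$. There are two exactly when neither $a$ nor $b$ is a leaf.

Suppose instead that $a,b$ have a common neighbor $o$. For every other neighbor $c$ of $a$, the quartet $(c,o\,|\,a,b)$ is anchored at $a$, so $c$ is joined to $o$. The same holds at $b$. Hence $\Gamma_{ab}$ is connected. Step 2 thus returns exactly the edges between non-leaf nodes.

*Leaves.* The depth assumption provides at least three inner nodes, so Step 3 labels every side correctly. A leaf and its parent lie on the same side of every inner edge, while any other inner node is separated from them by some inner edge. Step 4 is therefore correct. ∎

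**Complexity:** The algorithm uses $O(N^4)$ four-node tests, the same order as [1] when every pair is a candidate line. It then makes $O(N^5)$ table look-ups.

## V. Computation of the Conditional Rank Test

Suppose the $g_v$ are bounded, so that $f_Q\in L^2$. Let $\lambda_1(z)\ge\lambda_2(z)\ge\cdots$ be the singular values of the kernel $f_Q(z,\cdot,\cdot)$, and set
$$\Delta(f_Q)^2=\int\sum_{j>r}\lambda_j(z)^2\,dz.$$
The integrand is the squared $L^2$ distance to kernels of rank at most $r$, so $\Delta$ is 1-Lipschitz in $L^2$. By Theorem 1, $\Delta$ vanishes on separated quartets, and its minimum $\gamma$ over anchored quartets is positive.

Choose a cell width $\ell$ small enough that each $f_Q$ is within $\gamma/4$ in $L^2$ of its cellwise average $\bar f_Q$. Let $\hat f_Q$ be the histogram of $m$ independent samples. Declare that a quartet passes when $\Delta(\hat f_Q)<\gamma/2$. This takes one matrix singular value decomposition per cell of $z$.

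**Corollary 1.** *If $\mathcal T$ has depth greater than three, Algorithm 1 with this test returns $\mathcal T$ with probability at least $1-\eta$ whenever*
$$m>16\,\gamma^{-2}\ell^{-4n}\Big(1+\sqrt{\log(N^4/\eta)}\Big)^2.$$

*Proof.* Summing the cell variances gives $\mathbb E\|\hat f_Q-\bar f_Q\|_2\le(m\ell^{4n})^{-1/2}$. Changing one sample changes this norm by at most $\sqrt2/(m\ell^{2n})$. By McDiarmid's inequality, the norm exceeds its mean by $t$ with probability at most $\exp(-m\ell^{4n}t^2)$.

A union bound gives $\|\hat f_Q-f_Q\|_2<\gamma/2$ for all quartets, with probability at least $1-\eta$. Then separated quartets pass and anchored ones do not, which is all the algorithm needs. ∎

The constants $\gamma$ and $\ell$ depend on the grid and its loads. We do not claim bounds on them that are uniform in $N$.

## VI. Examples

The first two examples use a path $1,2,3,4$ with head $1$ and unit impedances. The loads are uniform on small discs around zero, so Assumption 2 holds near $V=\mathbf 1$. We examine $(1,4\,|\,2,3)$ at $V=(x,1,1,y)$.

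By (3), the density is $|\det M|$ times positive factors that separate in $x$ and $y$. A nonzero minor of the continuous kernel $\det M$ persists on an open set, and so bounds $\rho$ from below.

**Example 1: conditional independence fails under AC flow.** Take constant-power loads. For real $x,y$, the Jacobian splits into two tridiagonal blocks, for real and imaginary perturbations. The product of their determinants is
$$\det M=x\big[(4x^2-13x+6)(2y^2-6y+3)-(4x-2)(2y-1)\big].$$
This kernel has rank two, so $\rho\ge2$. The test of [1] misses the edge $(23)$.

**Example 2: the constant three is optimal.** Keep a constant-power load at node 3, and use impedance loads $\sigma_v=\xi_v|V_v|^2$ elsewhere. Linearizing at fixed loads gives
$$\delta_1=\tfrac x2\delta_2,\qquad \delta_1+\delta_3=(1+x)\delta_2$$
on the upstream side, and
$$\delta_4=y\delta_3,\qquad \delta_2=2\delta_3-\delta_4+(1-y)\bar\delta_3$$
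on the downstream side. In the notation of (5),
$$G_A^{-1}\delta=(1+x/2)\delta,\qquad G_B^{-1}\delta=\delta-2(y-1)\operatorname{Re}\delta.$$
Up to nonzero factors depending on $x$ alone or on $y$ alone, $\det M$ equals
$$\det(G_A^{-1}G_B^{-1}-I)=\frac{|x|^2}{4}-\Big(\operatorname{Re}x+\frac{|x|^2}{2}\Big)(\operatorname{Re}y-1)-\operatorname{Im}x\,\operatorname{Im}y.$$
The three functions of $x$ are linearly independent on every open set, as are the three functions of $y$. Hence $\rho=3$.

**Example 3: the converse in [1] needs a hypothesis.** Take the DC model with unit susceptances and independent Gaussian loads. Attach leaves $a,b,c,d$ to the head, with load variances $1,1,5,5$. Attach also a path of any length, and let the loads on this path and at the head have total variance $10$.

The phase of each of the four leaves is the total injection plus its own. With $\bar\theta=(\theta_a+\theta_b)/2$,
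$$\operatorname{Cov}(\theta_c,\theta_d)=32,\qquad \operatorname{Var}\bar\theta=\tfrac{49}{2},\qquad \operatorname{Cov}(\theta_c,\bar\theta)=\operatorname{Cov}(\theta_d,\bar\theta)=28.$$
The difference $\theta_a-\theta_b$ is independent of $(\theta_c,\theta_d,\bar\theta)$. The covariance of $\theta_c$ and $\theta_d$ given $\theta_a,\theta_b$ is therefore $32-28^2/(49/2)=0$. They are conditionally independent although $(ab)$ is not an edge.

## VII. Conclusion

Nonlinear power flow can break conditional independence across a line, but it leaves a conditional density of bounded rank. For exact single-phase AC flow the optimal bound is three. Together with the boundary of the load support, this determines every radial grid of depth greater than three satisfying our assumptions, using only four-node voltage marginals.

Two questions remain open. We do not know whether statement 3 of Theorem 1 holds for all admissible densities, although topology recovery does not need it. Lower bounds on the margin $\gamma$ in terms of physical parameters would turn Corollary 1 into a uniform sample bound.
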